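# Instance-Optimal Stratification for Stratified Monte-Carlo Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integration of a noisy function on a domain equipped with a dyadic hierarchical partitioning. Existing guarantees compare an adaptive stratification with other stratifications, or with the worst case over a smoothness class. We compare it, function by function, with every possible algorithm. The competitor may use any design and any estimator, and it is told how much the function can fluctuate in each stratum, up to a relabelling of the tree.

We give one stratified algorithm that knows nothing about the function. With $O(n\log^5 n)$ samples, its error is within a universal constant of what the best competitor can guarantee with $n$ samples. The only assumption is integrability. The algorithm is therefore minimax optimal, up to logarithms, on every class defined by symmetric upper bounds on the fluctuations in the strata. For bounded functions it also returns confidence intervals of near-optimal length.

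## 1. Introduction

This paper asks how well a given noisy function $F$ can be integrated when the domain comes with a hierarchy of strata, and whether stratified sampling reaches that limit.

On a fixed partition, the optimal allocation can be learned online (Carpentier, Munos and Antos, 2015). Carpentier and Munos (2013) also learn the partition. Their algorithm MC-ULCB satisfies an oracle inequality, for a proxy of the risk, over all partitions of a dyadic hierarchy. Each partition is charged a penalty for the cost of learning its allocation. For equal strata, this penalty is optimal in the worst case for the regret (Carpentier and Munos, 2012).

That leaves open whether the resulting trade-off is the right one for the function at hand. Another penalty might be better, and so might a method that does not stratify at all. It is not even clear that a best guarantee exists, since an algorithm tuned to one kind of heterogeneity might have to be poor on another.

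Other adaptive partitioning methods include those of Press and Farrar (1990), Etoré et al. (2011), Pettersson and Krumscheid (2021), and Chopin, Wang and Gerber (2025). Optimality among all algorithms is known for particular classes. Examples are Hölder and Sobolev balls (Bakhvalov, 1959; Kunsch and Rudolf, 2019), and the mixed-norm balls on which Heinrich (2024) showed that adaptivity improves the rate. Baran, Demaine and Katz (2008) obtain instance optimality for noiseless univariate functions with a known Lipschitz constant. We know of no such result for arbitrary noisy functions.

**Contributions:** We show that a best guarantee exists, up to logarithms, and that plain stratified sampling on a learned partition attains it.

- We define a local minimax error $\varepsilon_n(F)$. It lies below every achievable guarantee that is monotone in the fluctuations of the strata and invariant under relabelling of the tree. We characterise it up to logarithmic factors in the budget.
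- We give an algorithm, MC-Blocks, that attains it for every integrable $F$. It needs no range, smoothness or noise parameter.
- For bounded $F$ we bound the true mean squared error. This gives an oracle inequality in which the penalty of MC-ULCB is raised to the power $3/2$, at the price of logarithmic factors on the leading term. We also build finite-sample confidence intervals, a question raised by Carpentier and Munos (2013).
- We show that two natural strengthenings of the benchmark are impossible to attain, by polynomial factors.

Section 2 sets out the model and the benchmark. Section 3 gives the algorithm and the results. The proofs are in the Supplementary Material.

## 2. Preliminaries

### 2.1 The domain and the function

As in Carpentier and Munos (2013), each stratum has two children of equal measure. We identify a point with its branch in the tree, so that $\mathcal X=\{0,1\}^{\mathbb N}$ with the uniform measure $\nu$. Up to null sets, this covers $[0,1]^d$ with its coordinates bisected in turn.

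A stratum $v$ has depth $|v|$ and measure $w_v=2^{-|v|}$. A *partition* is a finite partition of $\mathcal X$ into strata. A *relabelling* $\tau$ is an automorphism of the rooted tree. It acts on $\mathcal X$ and preserves $\nu$.

A query at $x$ returns $F(x,\omega)$, where $F$ is measurable and $\omega$ is fresh independent noise. We write $Y_v$ for the answer at a uniform point of $v$, and $Y_v'$ for an independent copy.

**Assumption 1.** $\mathbb E|Y_{\mathcal X}|<\infty$.

The goal is to estimate $\mu=\mu(F)=\mathbb E Y_{\mathcal X}$. A *strategy with budget $n$* is any randomised procedure that queries at most $n$ sequentially chosen points and returns a number.

### 2.2 Stratified estimates

When it exists, $\sigma_v^2$ denotes the variance of $Y_v$. For a partition $\mathcal N$, put
$$\Sigma_{\mathcal N}=\sum_{v\in\mathcal N}w_v\sigma_v,\qquad W_{\mathcal N}=\sum_{v\in\mathcal N}w_v^{2/3}.$$
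With $T_v$ samples in stratum $v$, the pseudo-risk is $\sum_v w_v^2\sigma_v^2/T_v$. Under boundedness and sub-Gaussian assumptions, the theorem of Carpentier and Munos (2013) implies that the pseudo-risk of MC-ULCB is, with high probability, at most
$$\frac1n\min_{\mathcal N}\Big(\Sigma_{\mathcal N}+C_n\frac{W_{\mathcal N}}{n^{1/3}}\Big)^2,\tag{1}$$
where $C_n$ is polylogarithmic in $n$. This bound increases with each $\sigma_v$ and is unchanged by relabelling. Our benchmark is built from these two properties.

### 2.3 The point of comparison

Write $G\preceq F$ if there is a relabelling $\tau$ such that
$$\mathbb E\,\psi\big(|Y_v(G)-Y_v'(G)|\big)\le \mathbb E\,\psi\big(|Y_{\tau v}(F)-Y_{\tau v}'(F)|\big)$$
for every stratum $v$ and every convex nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$. So after relabelling, $G$ fluctuates no more than $F$ in any stratum. In particular, its variance and its essential range there are no larger.

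**Definition.** The *local minimax error* $\varepsilon_n(F)$ is the infimum of the $\eta\ge0$ for which some strategy with budget $n$ satisfies
$$\mathbb P_G\big(|\hat\mu-\mu(G)|>\eta\big)\le 1/4\qquad\text{for all }G\preceq F.$$

This strategy may be designed with full knowledge of $F$, and it may fail on every other function.

Suppose that some strategy guarantees an error $B_n(G)\in[0,\infty]$ with probability $3/4$ on every $G$, and that $G\preceq F$ implies $B_n(G)\le B_n(F)$. Then
$$\varepsilon_n(F)\le B_n(F)\qquad\text{for every }F.\tag{2}$$

Benchmarks that know an instance up to relabelling appear in Afshani, Barbay and Chan (2017) and in Grossman, Komargodski and Naor (2020). Also requiring success on simpler instances is in the spirit of Dick et al. (2023).

## 3. Algorithm MC-Blocks

### 3.1 Additional definitions

Let $m=2^\ell$ with $\ell\ge20$. Set $Q_k=m2^{-k}$, and let $r$ be the largest integer with $Q_r\ge\ell$. Then $r+1\le\ell$ and $Q_r<2\ell$. When working at depth $h$, we call a stratum of depth $h-k$ a *$k$-block*. It contains $2^k$ strata of depth $h$.

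The remaining quantities are used only in the analysis. Fix a median $c_v$ of $Y_v$, and put
$$Z_v=w_v|Y_v-c_v|,\qquad p_v(t)=\mathbb P(Z_v>t),$$
$$K_{h,k}(a)=\sum_{|u|=h-k}\min\Big\{1,\sum_{v\subseteq u,\ |v|=h}p_v(a)\Big\}.$$
Up to a constant, $K_{h,k}(a)$ is the expected number of $k$-blocks that show a deviation above $a$ when each stratum of depth $h$ is sampled once. With $\sup\emptyset=0$, define
$$\Psi_m(F)=\sup\Big\{a\sqrt{Q_k}:\ a>0,\ \ell\le h<2\ell,\ 0\le k\le r,\ K_{h,k}(a)>\frac{Q_k}{12}\Big\},$$
$$\Lambda_m(F)=\sup\Big\{\sum_{v\in\mathcal N}\mathbb E(Z_v-t_v)_+:\ \mathcal N\text{ a partition},\ t_v\ge0,\ \sum_{v\in\mathcal N}w_vp_v(t_v)\le\frac{12\ell}m\Big\}.$$
The first measures deviations that are too scattered to be followed. The second measures deviations that are too rare to be seen reliably.

### 3.2 The algorithm

Two samples that agree say little about their own stratum, because a rare deviation is usually missed. A deviation seen nearby is more informative, but the relevant size of neighbourhood is unknown. The algorithm therefore gives the same budget to every size. Sampling around an observed event is the idea of adaptive cluster sampling (Thompson, 1990).

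> **MC-Blocks**$(m,T)$
>
> **Initialisation.** All strata of depth $\ell$ are active, and $\hat{\mathcal N}=\emptyset$.
>
> **Exploration Phase.** For $h=\ell,\dots,2\ell-1$:
>
> 1. Draw two fresh samples in each active stratum $v$ of depth $h$. Record the gap $\Delta_v=w_v|Y_v-Y_v'|$.
> 2. For each $k=0,\dots,r$, score each $k$-block that contains an active stratum by the largest gap in it. Select the $Q_k$ blocks of highest score, or all of them if there are fewer. Break ties by a fixed rule.
> 3. Split each active stratum that lies in a selected block. Its children are active at depth $h+1$. Put the other active strata in $\hat{\mathcal N}$.
>
> Finally, add the active strata of depth $2\ell$ to $\hat{\mathcal N}$.
>
> **Exploitation Phase.** Draw $T$ fresh samples $Y_{v,1},\dots,Y_{v,T}$ in each $v\in\hat{\mathcal N}$.
>
> **Output.** $\hat\mu=\sum_{v\in\hat{\mathcal N}}\frac{w_v}T\sum_{t=1}^TY_{v,t}$.

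Each $k$ causes at most $Q_k2^k=m$ splits per depth. So at most $2m\ell$ strata are active at any depth, and $|\hat{\mathcal N}|\le m+m\ell^2\le 2m\ell^2$. The algorithm uses at most $6m\ell^2T$ samples, in $\ell+1$ batches. Given $\hat{\mathcal N}$, the estimate is unbiased and its variance equals the pseudo-risk.

### 3.3 Main results

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $n\ge2$, and let $m=2^\ell\ge2$ be the smallest power of two with $m\ge2^{15}n\ell$. For every $F$ satisfying Assumption 1 and every $T\ge1$, MC-Blocks satisfies, with probability at least $9/10$,*
$$|\hat\mu-\mu|\le C\Big(1+\frac{\ell}{\sqrt T}\Big)\varepsilon_n(F).$$
*In particular, for $\delta\le1/2$, the median of $\lceil4\ln(1/\delta)\rceil$ independent runs with $T=\ell^2$ uses $O(n\log^5n\,\log(1/\delta))$ samples. Its error is at most $2C\varepsilon_n(F)$ with probability at least $1-\delta$.*

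The last statement follows from the first by Hoeffding's inequality. The first follows at once from the next two bounds.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) With probability at least $9/10$, MC-Blocks satisfies*
$$|\hat\mu-\mu|\le\frac{60\ell}{\sqrt T}\Psi_m(F)+40\Lambda_m(F).$$

*(b) If $m\ge2^{15}n\ell$, then $\Psi_m(F)\le408\,\varepsilon_n(F)$ and $\Lambda_m(F)\le34\,\varepsilon_n(F)$.*

The proof is in Appendices A and B.

For bounded functions we can also control the risk and certify the error. Call an interval procedure *honest* if it covers the integral with probability at least $7/8$ for every function with values in $[0,1]$.

**Theorem 3.** *Let $F$ take values in $[0,1]$.*

*(a) The estimate is unbiased, and*
$$\mathbb E(\hat\mu-\mu)^2\le \frac{\ell^2}{T}\big(9\Psi_m(F)^2+m^{-2}\big).$$

*(b) For every partition $\mathcal N$,*
$$\Psi_m(F)\le\frac1{\sqrt m}\Big(34\,\Sigma_{\mathcal N}+118\Big(\frac{W_{\mathcal N}}{m^{1/3}}\Big)^{3/2}\Big).$$

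*(c) Let $T=2\ell^2$, $\delta\in(0,1)$ and $x=\ln(3/\delta)$, and put*
$$\hat L=\sum_{v\in\hat{\mathcal N}}\frac{w_v^2}{T^2}\sum_{t=1}^{T/2}(Y_{v,2t}-Y_{v,2t-1})^2,\qquad \rho=\sqrt{2x\hat L}+\frac{3x}{mT}.$$
*Then $\mathbb P(|\hat\mu-\mu|\le\rho)\ge1-\delta$ and $\mathbb E\rho\le3\sqrt x\,\Psi_m(F)+2x/m$.*

*(d) Let $m\ge2^{15}n\ell$. Every honest procedure with budget $n$ has length at least $\Psi_m(F)/408$, with probability at least $1/4$, on some $[0,1]$-valued $G\preceq F$. On $F$ itself, its length is at least $1/(10n)$ with probability at least $1/2$.*

The proof is in Appendix C.

### 3.4 Discussion

**One algorithm for all classes.** By (2), Theorem 1 matches every achievable monotone guarantee, up to logarithms in the budget. In particular, MC-Blocks is near-minimax on every class that contains $G$ whenever it contains $F$ and $G\preceq F$. This includes every class defined by upper bounds on sums
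$$\sum_{|v|=h}w_v\|Y_v-Y_v'\|_{L^q}^p,\qquad p>0,\quad 1\le q\le\infty.$$
Dyadic Besov conditions, mixed-norm conditions and localised heavy-tailed noise are of this kind. On such classes, importance sampling, control variates and nonlinear estimators can save only logarithmic factors over adaptive stratification.

**The penalty.** Theorem 3(a,b) replaces the penalty in (1) by its power $3/2$. This does not conflict with the regret lower bound of Carpentier and Munos (2012), which concerns a leading constant equal to one.

For an example, let $F$ be the indicator of a set in $[0,1]^d$, $d\ge4$, whose boundary meets $O(2^{h(1-1/d)})$ strata of depth $h$. Refining the boundary down to depth $j$ gives
$$\Sigma_{\mathcal N}=O(2^{-j/d}),\qquad W_{\mathcal N}=O(2^{j(1/3-1/d)}).$$
Optimising over $j$ in (1) gives an error of order $n^{-1/2-1/d}$, up to logarithms. Taking $2^{j(1-1/d)}\asymp m$ in Theorem 3 gives $n^{-1/2-1/(d-1)}$.

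**Stronger benchmarks cannot be matched.** One might tell the competitor where the variable strata are. One might instead ask it for short honest intervals only on the exact relabellings of a function. Both changes create polynomial gaps, as we prove in Appendix D.

**Proposition 1.** *Let $n>1$ be a power of $2^{16}$, and let $n'=n^{9/8}/64$.*

*(a) There is an $F$ with $\varepsilon_{n'}(F)\ge n^{-7/8}/34$ such that, on every $G\preceq F$, an oracle knowing the variances $\sigma_v^2(G)$ has root mean squared error at most $1/n$ with $2n$ samples.*

*(b) There is a family $\mathcal G$ of $[0,1]$-valued functions with the following two properties. For each $G\in\mathcal G$, some honest procedure with budget $5n$ has expected length $O(1/n)$ on all relabellings of $G$. Yet every honest procedure with budget $n'$ has length above $n^{-7/8}/17$, with probability at least $1/4$, on some member of $\mathcal G$.*

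**Limits of the result.** We have not optimised the constants, and we do not know whether the logarithms can be removed. The hierarchy is fixed. Assumptions that relabelling destroys, such as smoothness of order above one, lie outside the comparison.

Unlike (1), our bounds do not have leading constant one. For bounded $F$, however, one can project any other estimate onto the interval of Theorem 3(c). When the interval covers $\mu$, the resulting error is at most that of the other estimate and at most $2\rho$.

## Conclusion

On a dyadic hierarchy, each integrable noisy function has its own difficulty $\varepsilon_n(F)$. Up to logarithms, it is governed by two obstructions: scattered deviations and rare deviations. Refining around the largest observed gaps, at every size of neighbourhood, attains this difficulty without prior knowledge. The exact logarithmic price of adaptation remains open.

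## References

- Afshani, P., Barbay, J. and Chan, T. M. (2017). Instance-optimal geometric algorithms. *J. ACM* 64.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4.
- Baran, I., Demaine, E. D. and Katz, D. A. (2008). Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica* 50.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Carpentier, A. and Munos, R. (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
- Carpentier, A. and Munos, R. (2013). Toward optimal stratification for stratified Monte-Carlo integration. *ICML*. arXiv:1303.2892.
- Carpentier, A., Munos, R. and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16.
- Chopin, N., Wang, H. and Gerber, M. (2025). Adaptive stratified Monte Carlo using decision trees. arXiv:2501.04842.
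- Dick, T., Kulesza, A., Sun, Z. and Suresh, A. T. (2023). Subset-based instance optimality in private estimation. *ICML*.
- Etoré, P., Fort, G., Jourdain, B. and Moulines, E. (2011). On adaptive stratification. *Ann. Oper. Res.* 189.
- Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.
- Grossman, T., Komargodski, I. and Naor, M. (2020). Instance complexity and unlabeled certificates in the decision tree model. *ITCS*.
- Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. *J. Complexity*.
- Kunsch, R. J. and Rudolf, D. (2019). Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample-variance penalization. *COLT*.
- Pettersson, P. and Krumscheid, S. (2021). Adaptive stratified sampling for non-smooth problems. arXiv:2107.01355.
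- Press, W. H. and Farrar, G. R. (1990). Recursive stratified sampling for multidimensional Monte Carlo integration. *Computers in Physics* 4.
- Thompson, S. K. (1990). Adaptive cluster sampling. *JASA* 85.

# Supplementary Material

We use three elementary properties of a median. For all $t\ge0$ and $c\in\mathbb R$,
$$\mathbb P(\Delta_v>2t)\le2p_v(t),\qquad \mathbb P(\Delta_v>t)\ge\tfrac12p_v(t),\qquad |c_v-c|\le2\,\mathbb E|Y_v-c|.\tag{3}$$
The first follows from the triangle inequality. The other two hold because each closed half-line bounded by $c_v$ has probability at least $1/2$.

## A. Proof of Theorem 2(b)

### A.1 Hiding pieces of the function

We use the random signs of Bakhvalov (1959). Our bumps are cut out of $F$ itself and then hidden by a relabelling.

Take finitely many disjoint strata, called *cells*. Give each cell $v$ a 1-Lipschitz function $\phi_v:\mathbb R_+\to\mathbb R_+$ with $\phi_v(0)=0$, and call $\mathbb E\phi_v(Z_v)$ its *mass*. Take also finitely many disjoint strata, called *homes*, such that each cell lies in a home. The mass of a set of homes is the total mass of their cells.

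**Lemma 1.** *Suppose that each home $u$ satisfies*
$$\sum_{\text{cells }v\subseteq u}w_v\,\mathbb P(\phi_v(Z_v)>0)\le p\,w_u.$$
*Suppose that the homes are divided into $J\ge1$ groups, each of mass at least $b>0$, and that $64np\le J$. Then there is a random $G\preceq F$ on which every strategy with budget $n$ errs by more than $b\sqrt J/34$ with probability at least $3/8$. Hence*
$$b\sqrt J\le34\,\varepsilon_n(F).$$
*If $F$ takes values in $[0,1]$, so does $G$.*

**Proof.** Scale the $\phi_v$ down so that each group has mass exactly $b$. For $x$ in a cell $v$, put
$$\Phi(x,\omega)=w_v^{-1}\phi_v\big(w_v|F(x,\omega)-c_v|\big),$$
and put $\Phi=0$ outside the cells. On $v$ we have $0\le\Phi\le|F-c_v|$.

Given signs $s_1,\dots,s_J$, let $G_0=\frac12+\frac16s_i\Phi$ on the homes of group $i$, and $G_0=\frac12$ elsewhere. Then
$$\mu(G_0)=\frac12+\frac b6\sum_{i=1}^J s_i,$$
and $G_0$ takes values in $[0,1]$ if $F$ does.

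**Step 1. Domination.** Let $y$ be a stratum. If $y$ lies in a cell, then on $y$ the value of $G_0$ is a fixed 1-Lipschitz function of the value of $F$. The required inequality follows.

Otherwise, each cell is either contained in $y$ or disjoint from it. Let $X$ be uniform in $y$, let $Y=F(X,\omega)$, and let $Y'$ be an independent copy of $Y$. Let $\tilde Y$ be a fresh sample from the cell containing $X$, with $\tilde Y=Y$ if there is no such cell. Then $(\tilde Y,Y')$ has the law of $(Y,Y')$. By the triangle inequality and the last part of (3) with $c=Y'$,
$$\Phi(X,\omega)\le|Y-Y'|+2\,\mathbb E\big[|\tilde Y-Y'|\ \big|\ X,Y,Y'\big].$$
Two samples of $G_0$ differ by at most one sixth of the sum of their values of $\Phi$. Convexity and Jensen's inequality therefore give
$$\mathbb E\psi\big(|Y_y(G_0)-Y_y'(G_0)|\big)\le\mathbb E\psi\big(\Phi(X,\omega)/3\big)\le\mathbb E\psi(|Y-Y'|).$$
So $G_0\circ\tau\preceq F$ for every relabelling $\tau$.

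**Step 2. The prior.** Draw the signs independently and uniformly. For each home $u$, draw an independent uniform $\zeta_u\in\{0,1\}^{\mathbb N}$. Let $\tau$ add $\zeta_u$ modulo 2 to the digits that follow the prefix $u$, and let it fix the points outside the homes. This is a relabelling, and it sends any fixed point of a home to a uniform point of that home. Put $G=G_0\circ\tau$.

**Step 3. Many groups are never seen.** Call a query a *hit* if its answer is not $1/2$. Give each group its own sequence of noise variables.

Fix a group $i$. Condition on the internal randomness of the strategy and on the signs, shifts and noise of the other groups. Up to its first hit in group $i$, the strategy queries a fixed sequence of points in that group. Each point of this sequence gives a hit with probability at most $p$. So, with $q=4n/J$, the first $\lfloor q\rfloor$ queries to group $i$ contain a hit with probability at most $pq$.

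The expected number of groups hit this early is at most $Jpq=4np\le J/16$. By Markov's inequality, with probability at least $3/4$ there are at most $J/4$ of them. Also, at most $J/4$ groups receive more than $q$ queries. So with probability at least $3/4$, the number $j$ of groups without any hit is at least $J/2$.

**Step 4. The error.** Changing the signs of the groups without a hit leaves the run unchanged. Given the run, these signs are therefore independent and uniform.

For $j\ge1$, their sum has atoms spaced by 2, each of probability at most $\min(1/2,j^{-1/2})$. A closed interval of radius $\sqrt j/4$ contains at most one atom if $j<16$, and at most $\sqrt j/2$ atoms otherwise. In both cases it has probability at most $1/2$.

So with probability at least $\frac34\cdot\frac12$, the error exceeds $\frac b6\cdot\frac14\sqrt{J/2}\ge b\sqrt J/34$. ∎

### A.2 The bound on $\Lambda_m$

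Let $\mathcal N$ and $(t_v)$ be admissible in the definition of $\Lambda_m$. Apply Lemma 1 with cells $\mathcal N$, functions $\phi_v(z)=(z-t_v)_+$, the single home $\mathcal X$, and $p=12\ell/m$. The condition $64np\le1$ holds. Hence $\Lambda_m(F)\le34\,\varepsilon_n(F)$.

### A.3 The bound on $\Psi_m$

Let $(h,k,a)$ be admissible in the definition of $\Psi_m$, and write $K=K_{h,k}(a)$. Then $K>Q_k/12>1$. The homes will be $k$-blocks, and the cells will have depth $h$.

**Step 1. A threshold in each block.** Fix a $k$-block $u$. Summing over its strata of depth $h$, put, for $0\le t\le a$,
$$P(t)=\sum_vp_v(t),\qquad I_v(t)=\int_t^ap_v(z)\,dz,\qquad I(t)=\sum_vI_v(t).$$
Since $I(0)\le2^ka$,
$$\int_0^{a/2}\frac{P(t)}{a+I(t)}\,dt=\ln\frac{a+I(0)}{a+I(a/2)}\le\ln(1+2^k)\le\ell.$$
So some $t\in[0,a/2]$ satisfies $P(t)\le2\ell\,(a+I(t))/a$.

Use $\phi(z)=(\min(z,a)-t)_+$ throughout $u$. A cell $v$ then has mass $I_v(t)\le a$, and $\mathbb P(\phi(Z_v)>0)=p_v(t)$.

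**Step 2. Thinning.** If $I(t)\le a$, keep all the cells. Their total mass is $I(t)\ge aP(a)/2$, and $P(t)\le4\ell$.

If $I(t)>a$, then $P(t)/I(t)\le4\ell/a$. Order the cells of positive mass by increasing ratio $p_v(t)/I_v(t)$, and keep the shortest initial segment of mass at least $a$. Its mass is at most $2a$, and its overall ratio is at most $4\ell/a$. So the kept cells satisfy $\sum_vp_v(t)\le8\ell$.

In both cases the hypothesis of Lemma 1 holds in $u$ with $p=8\ell2^{-k}$, and the mass of $u$ is at least $\frac a2\min(1,P(a))$. Scale $\phi$ down to make this an equality.

**Step 3. Grouping.** Each home now has mass at most $a/2$, and the total mass is $aK/2$. Go through the homes, closing a group as soon as its mass reaches $a/2$. Discard the homes left over at the end.

Since $K>1$, this gives $J\ge1$ groups. Each has mass below $a$, and the discarded mass is below $a/2$. Hence $K<2J+1\le3J$, so $J>Q_k/36$. Moreover,
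$$64np=512\,n\ell\,2^{-k}\le Q_k/64\le J.$$
Lemma 1 with $b=a/2$ now forces an error above $a\sqrt{Q_k}/408$ with probability at least $3/8$. Hence $\Psi_m(F)\le408\,\varepsilon_n(F)$. ∎

## B. Proof of Theorem 2(a)

Fix $A>\Psi_m(F)$ and put $a_k=A/\sqrt{Q_k}$. By definition of $\Psi_m$,
$$K_{h,k}(a_k)\le Q_k/12\qquad(\ell\le h<2\ell,\quad 0\le k\le r).\tag{4}$$
At depth $h$, call a $k$-block *loud* if it contains an active $v$ with $\Delta_v>2a_k$, and *quiet* otherwise.

**Step 1. Loud blocks are selected.** Condition on the active strata of depth $h$. The $k$-blocks are then loud independently. By (3) and (4), the expected number of loud ones is at most $Q_k/6$. The probability that at least $Q_k$ are loud is therefore at most
$$\frac{(Q_k/6)^{Q_k}}{Q_k!}\le(e/6)^{Q_k}\le2^{-\ell}.$$
Let $\xi$ be the event that this happens for no pair $(h,k)$. Then $\mathbb P(\xi^c)\le\ell^2/m$.

Loud blocks score higher than quiet ones, so on $\xi$ they are all selected. On $\xi$, each $v\in\hat{\mathcal N}$ of depth $h<2\ell$ thus lies in a quiet $k$-block for every $k\le r$.

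**Step 2. Quiet blocks hide little.** This is a missing-mass argument in the manner of Good (1953). For a $k$-block $u$ at depth $h$, put
$$\lambda_u=\sum_{v\subseteq u\text{ active}}p_v(2a_k),\qquad U_{h,k}=\sum_{u\text{ quiet}}\lambda_u.$$
Given the active strata, (3) shows that $u$ is quiet with probability at most $e^{-\lambda_u/2}$. Since $\lambda e^{-\lambda/2}\le\min(1,\lambda)$, inequality (4) gives
$$\mathbb E U_{h,k}\le Q_k/12.\tag{5}$$
By Step 1, on $\xi$,
$$\sum_{v\in\hat{\mathcal N},\ |v|=h}p_v(2a_k)\le U_{h,k}.\tag{6}$$

**Step 3. Moderate deviations.** Put $t_v=2a_r$ if $|v|<2\ell$, and $t_v=0$ if $|v|=2\ell$. Define
$$V=\sum_{v\in\hat{\mathcal N}}\mathbb E\min(Z_v,t_v)^2,$$
where each expectation is taken with $v$ fixed. Since $a_{k+1}^2=2a_k^2$, for every $z\ge0$,
$$\min(z,2a_r)^2\le4a_0^2+\sum_{k<r}4a_k^2\,\mathbf 1\{z>2a_k\}.$$
Using (5), (6) and $|\hat{\mathcal N}|\le2m\ell^2$, we obtain
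$$\mathbb E[V\mathbf 1_\xi]\le\frac{4A^2}m\cdot2m\ell^2+\sum_{h=\ell}^{2\ell-1}\sum_{k<r}\frac{4A^2}{Q_k}\cdot\frac{Q_k}{12}\le9\ell^2A^2.\tag{7}$$

**Step 4. Large deviations.** The strata of depth $2\ell$ in $\hat{\mathcal N}$ have total measure at most $2m\ell/m^2$. So on $\xi$,
$$\sum_{v\in\hat{\mathcal N}}w_vp_v(t_v)\le\frac{2\ell}m+R,\qquad\text{where } R=\sum_{h=\ell}^{2\ell-1}2^{-h}U_{h,r}.\tag{8}$$
By (5) and $Q_r<2\ell$, we have $\mathbb ER\le\ell/(3m)$. The event $\xi'=\xi\cap\{R\le10\ell/m\}$ thus has probability at least $1-\ell^2/m-1/30\ge0.96$.

On $\xi'$, the partition $\hat{\mathcal N}$ and the thresholds $t_v$ are admissible in the definition of $\Lambda_m$. Hence
$$\sum_{v\in\hat{\mathcal N}}\mathbb E(Z_v-t_v)_+\le\Lambda_m(F).$$

**Step 5. Conclusion.** Condition on the Exploration Phase. Write each $w_v(Y_{v,t}-c_v)$ as its truncation to $[-t_v,t_v]$ plus a remainder, and centre both parts.

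The truncated parts contribute to $\hat\mu-\mu$ a centred term of variance at most $V/T$. On $\xi'$, the remainders contribute a term of expected absolute value at most $2\Lambda_m(F)$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\hat\mu-\mu|\mathbf 1_{\xi'}\big]\le\frac{3\ell A}{\sqrt T}+2\Lambda_m(F).$$
By Markov's inequality, the error exceeds twenty times this bound with probability at most $0.05+0.04<0.1$. The algorithm does not depend on $A$, so we may let $A$ decrease to $\Psi_m(F)$. ∎

## C. Proof of Theorem 3

**Part (a).** The estimate is unbiased given $\hat{\mathcal N}$, so its mean squared error is $T^{-1}\mathbb E\sum_{v\in\hat{\mathcal N}}w_v^2\sigma_v^2$. We keep the notation of Appendix B. Since $Z_v\le w_v\le1/m$ for $v\in\hat{\mathcal N}$,
$$w_v^2\sigma_v^2\le\mathbb EZ_v^2\le\mathbb E\min(Z_v,t_v)^2+\frac{w_vp_v(t_v)}m.$$
By (7) and (8), the event $\xi$ contributes at most $9\ell^2A^2+3\ell/m^2$ to the expectation of the sum. The sum never exceeds $1/(4m)$, so $\xi^c$ contributes at most $\ell^2/(4m^2)$. Add the two bounds and let $A$ decrease to $\Psi_m(F)$.

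**Part (b).** Let $(h,k,a)$ be admissible in the definition of $\Psi_m$. Then $a<2^{-h}$, since otherwise $K_{h,k}(a)=0$.

A stratum $y\in\mathcal N$ of depth at most $h-k$ contains $w_y2^{h-k}$ blocks. A median lies within one standard deviation of the mean, so $\mathbb EZ_v^2\le2w_v^2\sigma_v^2$. Markov's inequality and the law of total variance then give
$$\sum_{v\subseteq y,\ |v|=h}p_v(a)\le\frac{2\cdot2^{-h}w_y\sigma_y^2}{a^2}.$$
The contribution of $y$ to $K_{h,k}(a)$ is at most the smaller of these two quantities. It is thus at most their geometric mean, $\sqrt2\,2^{-k/2}w_y\sigma_y/a$.

Every other block $u$ is a union of strata of $\mathcal N$. By subadditivity of $t\mapsto t^{2/3}$, these strata contribute at least $w_u^{2/3}$ to $W_{\mathcal N}$. Hence
$$\frac{Q_k}{12}<\frac{\sqrt2\,2^{-k/2}\,\Sigma_{\mathcal N}}a+2^{2(h-k)/3}\,W_{\mathcal N}.$$
One of the two terms is at least $Q_k/24$. If it is the first, then $a\sqrt{Q_k}\le34\Sigma_{\mathcal N}/\sqrt m$. If it is the second, then, using $2^{-k}=Q_k/m$,
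$$a\sqrt{Q_k}\le2^{-h}\sqrt{Q_k}\le\frac{(24W_{\mathcal N})^{3/2}}m\le\frac{118\,W_{\mathcal N}^{3/2}}m.$$

**Part (c).** This is an empirical Bernstein argument, as in Maurer and Pontil (2009). We allow any fixed partition and any even sample sizes $T_v$, with $\hat L$ defined accordingly. Let $L=\sum_vw_v^2\sigma_v^2/T_v$ and $\beta\ge\max_vw_v/T_v$.

We use two standard bounds (Boucheron, Lugosi and Massart, 2013). First, $\hat\mu-\mu$ is a sum of independent centred terms bounded by $\beta$, with total variance $L$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\hat\mu-\mu|\le\sqrt{2Lx}+\beta x/3.$$
Second, a sum of independent nonnegative variables $X_i$ falls more than $(2x\sum_i\mathbb EX_i^2)^{1/2}$ below its mean with probability at most $e^{-x}$. The terms of $\hat L$ lie in $[0,\beta^2]$, and $\mathbb E\hat L=L$. So with probability at least $1-e^{-x}$ we have $L\le\hat L+\beta\sqrt{2Lx}$, which implies $\sqrt L\le\sqrt{\hat L}+\beta\sqrt{2x}$.

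Together, with probability at least $1-3e^{-x}$,
$$|\hat\mu-\mu|\le\sqrt{2x\hat L}+3\beta x.\tag{9}$$
Apply (9) conditionally on $\hat{\mathcal N}$, with $\beta=1/(mT)$. Finally, part (a), Jensen's inequality and $x\ge1$ give
$$\mathbb E\rho\le\sqrt x\Big(3\Psi_m(F)+\frac1m\Big)+\frac{3x}{mT}\le3\sqrt x\,\Psi_m(F)+\frac{2x}m.$$

**Part (d).** For the first claim we may assume $\Psi_m(F)>0$. Choose an admissible $(h,k,a)$ with $a\sqrt{Q_k}\ge\Psi_m(F)/2$. Under the prior of Appendix A.3, the midpoint of the interval errs by more than $\Psi_m(F)/816$ with probability at least $3/8$. Coverage fails with probability at most $1/8$. So the length exceeds $\Psi_m(F)/408$ with probability at least $1/4$ under the prior, and hence on some $G$.

For the second claim, define $F_0$ and $F_1$ by replacing each answer of $F$ with 0 or 1 respectively, independently with probability $1/(10n)$. Their integrals differ by $1/(10n)$. A run on either can be coupled to agree with a run on $F$ with probability at least $9/10$. On $F$, the interval therefore contains both integrals with probability at least $1-2(\frac18+\frac1{10})>\frac12$. ∎

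## D. Proof of Proposition 1

**Part (a).** In each of the $\sqrt n$ strata of measure $n^{-1/2}$, mark one stratum of measure $1/n$. Let $F$ be Bernoulli with parameter $n^{-1/8}$ on the marked strata, and zero elsewhere.

Apply Lemma 1 with the marked strata as cells and $\phi_v(z)=z$. The homes are the strata of measure $n^{-1/2}$, one per group. Then $J=\sqrt n$, $b=n^{-9/8}$, $p=n^{-5/8}$ and $64n'p=J$. Hence $\varepsilon_{n'}(F)\ge n^{-7/8}/34$.

If $G\preceq F$, at most $\sqrt n$ strata of measure $1/n$ have positive variance, and each such variance is at most 1. The oracle draws $\sqrt n$ samples in each of them, and one in every other stratum of that measure. It uses at most $2n$ samples and has variance at most $n^{-2}$.

**Part (b).** Fix a function $g$ that is constant on each stratum of measure $1/n$, with $n$ distinct values in $[0,1/7]$. Let $\mathcal G$ consist of the functions $G+g$, where $G$ ranges over the realisations of the prior used in part (a).

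Adding a known function does not make integration easier. So the midpoint argument of Theorem 3(d) gives the claimed lower bound on the length.

Now fix a member of $\mathcal G$. Its answers have the form $\frac12+g+\theta$ with $\theta\in\{0,\pm\frac16\}$, so each answer determines the value of $g$. On any relabelling of this member, one query in each stratum of measure $1/n$ therefore identifies the $\sqrt n$ noisy strata. If the answers fit no relabelling, declare an arbitrary $\sqrt n$ strata noisy.

Draw $2\sqrt n$ fresh samples in each stratum declared noisy, and two in every other. Return the interval (9) with $\beta=1/(2n)$ and $x=\ln24$. This procedure is honest and uses at most $5n$ samples. On every relabelling of the chosen member we have $L\le n^{-2}$, so its expected length is $O(1/n)$. ∎
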